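# Double Sampling Randomized Smoothing via Intersecting Chords

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies the robustness of large classifiers, but its usual $\ell_2$ certificate does not grow with the input dimension $d$. Li, Zhang, Xie and Li proved that, under a concentration assumption, Double Sampling Randomized Smoothing (DSRS) certifies the radius $0.02\sigma\sqrt d$ for large $d$. Their proof uses level-set integration, concentration of a beta distribution, and thirty numerical values of the incomplete gamma function. We give a short, self-contained proof that needs none of these. We pair each noise direction with its opposite. The intersecting chords theorem then removes the angular variable and leaves a one-dimensional inequality, which we prove by a single substitution. The result is a closed-form bound valid in every dimension, and it contains the original theorem with a larger constant.

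## 1. Introduction

Small input perturbations can change the prediction of a neural network, and certified defenses aim to rule this out within a stated radius. Randomized smoothing (Cohen et al., 2019) does so by taking a vote over noisy copies of the input. Certificates that use only the outcome of this vote scale poorly: their $\ell_\infty$ radius decays as the dimension $d$ grows (Yang et al., 2020; Kumar et al., 2020).

Li et al. (2022) introduced DSRS, which also records the vote under a second noise distribution. Their main result, Theorem 2 of that paper, concerns a base classifier that is correct almost everywhere on a ball of constant Gaussian mass. For generalized Gaussian noise with parameter $k$, where $d/2-15\le k<d/2$, it gives a certified $\ell_2$ radius of $0.02\sigma\sqrt d$ once $d$ is large. The proof passes through seven auxiliary statements, one of which is checked numerically for each of the thirty values of $d-2k$.

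This leaves two questions. ***Q1**: Is there a short proof that can be checked entirely by hand?* ***Q2**: What can be certified without restricting $d$ and $k$?* One observation answers both. A line through an interior point of a ball meets the boundary at two distances from that point, and their product is the same for every line. On a logarithmic scale the two distances therefore have a fixed sum, and this sum is all the geometric information that is needed.

Our *contributions* are the following.

- We prove the main theorem of Li et al. (2022) from the intersecting chords theorem, one calculus lemma, and Chebyshev's inequality.
- The proof gives an explicit bound for all $d$ and all $k<d/2$. In the original range of $k$, the constant $0.02$ becomes $0.03$ for $d\ge 20000/P_{\mathsf{con}}$, and it exceeds $0.1$ for large $d$.
- The same argument covers the exponential generalized Gaussians of Shu et al. (2024), for every exponent in $(0,2]$.

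**Related Work.** The closest work is Li et al. (2022). We keep their reduction to the probability of a ball and their Chebyshev estimate of its radius. They also identified the gap between the mean and median of a gamma variable as the source of the $\sqrt d$ rate. What we replace is their estimate of the ball's probability, which builds on the level-set method of Yang et al. (2020) and takes up most of their proof. Shu et al. (2024) extend the theorem to other radial exponents through the same gamma–beta integral, and compute sharper constants numerically. We know of no other proof.

Our ingredients have classical origins. The chord identity is Euclid's *Elements* III.35. Comparing opposite tails is a standard approach to mean–median inequalities (Groeneveld & Meeden, 1977; van Zwet, 1979). Our substitution consists of the first two terms of the series inverting $e^y-1-y=z^2/2$, a change of variables familiar from gamma function asymptotics (Temme, 1979). The diagonal case of our lemma bounds the gamma median, for which Berg & Pedersen (2006) have a sharper bound with a much longer proof. For standard Gaussian noise, the ball estimate concerns the noncentral chi-square median, studied by Sen (1989) and Robert (1990). The proof of our main theorem assumes none of these results.

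## 2. Preliminaries and Background

Write $[C]=\{1,\dots,C\}$, and let $\|\cdot\|$ be the Euclidean norm. A *base classifier* is a measurable map $F:\mathbb R^d\to[C]$. For a noise distribution $\mathcal P$ on $\mathbb R^d$, its prediction probabilities and its *smoothed classifier* are

$$
f^{\mathcal P}(x)_c=\Pr_{\epsilon\sim\mathcal P}[F(x+\epsilon)=c],
\qquad
\widetilde F^{\mathcal P}(x)=\arg\max_{c\in[C]}f^{\mathcal P}(x)_c .
$$

If $f^{\mathcal P}(x)_c>1/2$, then $\widetilde F^{\mathcal P}(x)=c$, however ties are broken. Throughout, $F_0$ is the classifier to be certified, $f_0$ denotes its prediction probabilities, and $x_0$ is an input with true label $y_0$.

## 3. DSRS Overview

DSRS uses an additional distribution $\mathcal Q$ to certify $\widetilde F_0^{\mathcal P}$. It observes two numbers,

$$
P_A=f_0^{\mathcal P}(x_0)_{y_0},\qquad Q_A=f_0^{\mathcal Q}(x_0)_{y_0}.
$$

Call a base classifier $F$ *consistent* if it produces the same two numbers.

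**Definition 1** ($r_{\mathsf{DSRS}}$; Li et al., 2022). The radius $r_{\mathsf{DSRS}}$ is the supremum of all $r\ge0$ such that $\widetilde F^{\mathcal P}(x_0+\delta)=y_0$ for every consistent $F$ and every $\delta$ with $\|\delta\|<r$.

**Smoothing Distributions.** Fix $\sigma>0$ and an integer $k$ with $0\le k<d/2$, and put

$$
n=d-2k .
$$

| Name | Notation | Density, up to a constant |
|---|---|---|
| Standard Gaussian | $\mathcal N(\sigma)$ | $\exp\big(-\lVert\epsilon\rVert^2/(2\sigma^2)\big)$ |
| Generalized Gaussian | $\mathcal N^{\mathsf g}(k,\sigma)$ | $\lVert\epsilon\rVert^{-2k}\exp\big(-n\lVert\epsilon\rVert^2/(2\sigma^2d)\big)$ |
| Truncated generalized Gaussian | $\mathcal N^{\mathsf g}_{\mathsf{trunc}}(k,T,\sigma)$ | the preceding density times $\mathbf 1[\lVert\epsilon\rVert\le T]$ |

## 4. Theoretical Analysis of DSRS

We first state the main bound. Two supplements follow, on other radial exponents and on the size of the constant. Neither is used to prove the main bound.

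### Concentration gives an explicit radius in every dimension.

**Definition 2** ($(\sigma,P_{\mathsf{con}})$-concentration; Li et al., 2022). For $P_{\mathsf{con}}\in(0,1)$, define $T$ by $\Pr_{\epsilon\sim\mathcal N(\sigma)}[\|\epsilon\|\le T]=P_{\mathsf{con}}$. The classifier $F_0$ is *$(\sigma,P_{\mathsf{con}})$-concentrated* at $x_0$ if

$$
\Pr_{\epsilon\sim\mathcal N(\sigma)}\big[F_0(x_0+\epsilon)=y_0\ \big|\ \|\epsilon\|\le T\big]=1 .
$$

Under $\mathcal N(\sigma)$, the variable $\|\epsilon\|^2/(2\sigma^2)$ has law $\Gamma(d/2,1)$. Hence $T$ is the threshold $\sigma\sqrt{2\,\Gamma\mathrm{CDF}_{d/2}^{-1}(P_{\mathsf{con}})}$ of the original theorem.

**Theorem 1.** *Let $F_0$ be $(\sigma,P_{\mathsf{con}})$-concentrated at $x_0$. Take $\mathcal P=\mathcal N^{\mathsf g}(k,\sigma)$ and $\mathcal Q=\mathcal N^{\mathsf g}_{\mathsf{trunc}}(k,T,\sigma)$. Then*

$$
r_{\mathsf{DSRS}}^2\ \ge\ T^2-\sigma^2d\,e^{-1/(3n)}\ \ge\ \sigma^2d\left(\frac1{3n+1}-\sqrt{\frac{2}{dP_{\mathsf{con}}}}\right).
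\tag{1}
$$

*In particular, if $d/2-15\le k<d/2$ and $d\ge20000/P_{\mathsf{con}}$, then*

$$
r_{\mathsf{DSRS}}\ \ge\ 0.03\,\sigma\sqrt d .
\tag{2}
$$

*Proof sketch.* Concentration forces $Q_A=1$, so every consistent classifier is correct almost everywhere on the ball of radius $T$ about $x_0$. From $x_0+\delta$, the distances to the boundary in two opposite directions have product $T^2-\|\delta\|^2$. Lemma A.1 shows that if this product is at least $\sigma^2d\,e^{-1/(3n)}$, the two conditional probabilities of staying in the ball add up to more than $1$. Thus $y_0$ wins the vote on almost every line through $x_0+\delta$, and so it wins overall. Appendix A.1 gives the complete proof. ∎

**Remark.** (1) Inequality (2) implies Theorem 2 of Li et al. (2022) at full strength. Their statement leaves the dimension threshold unspecified, and their proof uses $d\ge\max\{25000,\,20000/P_{\mathsf{con}}\}$. Our threshold is no larger.

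(2) The two proofs compare as follows.

| Task | Li et al. (2022) | This paper |
|---|---|---|
| Express the probability of the ball | level-set integration, giving a gamma average of beta CDFs | product of the roots of a quadratic |
| Control the noise direction | beta concentration for large $d$ | not needed |
| Control the noise length | thirty numerical gamma CDF values | one substitution, for all $n$ at once |
| Combine angular and radial errors | a quadratic inequality with tuned constants | not needed |

(3) For fixed $n$ and $P_{\mathsf{con}}$, inequality (1) gives $r_{\mathsf{DSRS}}\ge(1-o(1))\,\sigma\sqrt{d/(3n+1)}$. When $n\le30$, this eventually exceeds $0.1\,\sigma\sqrt d$. The parameter $n$ may also grow with $d$: we have $r_{\mathsf{DSRS}}\ge\sigma\sqrt{d/(6n+2)}$ whenever $d\ge8(3n+1)^2/P_{\mathsf{con}}$.

### The same radius holds for every exponent up to two.

**Corollary 2.** *Let $0<\eta\le2$. Let $\mathcal P$ have density proportional to $\|\epsilon\|^{-2k}\exp(-b\|\epsilon\|^\eta)$, with $b>0$ chosen so that $\mathbb E\|\epsilon\|^2=\sigma^2d$. Let $\mathcal Q$ be $\mathcal P$ conditioned on $\|\epsilon\|\le T$. Then Theorem 1 remains true for this pair $(\mathcal P,\mathcal Q)$.*

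The proof is in Appendix A.2. The corollary contains Theorem 6.2 of Shu et al. (2024), which gives the constant $0.02$ for $n\le30$ and $\eta\in\{1,1/2,\dots,1/50\}$.

### The dependence on $n$ has the right order.

**Proposition 3.** *Fix $n$ and $P_{\mathsf{con}}$, and take $\mathcal P,\mathcal Q$ as in Theorem 1. Let $F_0$ be the binary classifier that predicts $y_0$ exactly when $\|x-x_0\|\le T$. Then $r_{\mathsf{DSRS}}\le\sigma\sqrt{2d/(3n)}$ for all sufficiently large $d=n+2k$.*

The proof is in Appendix A.3. This classifier is concentrated, so the limiting constant $1/\sqrt{3n+1}$ is within a factor $\sqrt{2+2/(3n)}<1.64$ of the best possible.

## 5. Conclusion

The $\sqrt d$ guarantee for DSRS can be proved one line through the input at a time. The intersecting chords theorem reduces every line to the same inequality, and the skewness of the log-gamma density gives the correct label a strict majority. Like the original theorem, our result uses the exact value of $Q_A$ and does not account for sampling error.

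## A. Proofs in Section 4

### A.1. Proof of Theorem 1

The proof uses one lemma.

**Lemma A.1.** *Let $a>0$, and let $G$ be the CDF of the probability density on $\mathbb R$ proportional to $g(z)=e^{-a h(z)}$, where $h(z)=e^z-1-z$. If $u+v\ge-1/(3a)$, then $G(u)+G(v)>1$.*

*Proof.* Put $\kappa=1/(3a)$. By symmetry and monotonicity, we may assume that $u\le v$ and $u+v=-\kappa$. With $L(t)=\int_{-\infty}^tg$ and $U(t)=\int_t^\infty g$, the claim is that $L(u)>U(v)$.

For $z>0$ we have

$$
h(-z-z^2/6)\ \le\ z^2/2\ <\ h(z).
$$

The right inequality follows from the exponential series. The left one rearranges to $(1-z+z^2/3)\,e^{z+z^2/6}\ge1$. This holds because the product equals $1$ at $z=0$ and has derivative $\tfrac19z^3e^{z+z^2/6}\ge0$.

Substituting $-z-z^2/6$ for the variable of integration gives, for every $w\ge0$,

$$
L\Big(-w-\frac{w^2}6\Big)\ \ge\ \int_w^\infty e^{-az^2/2}\Big(1+\frac z3\Big)\,dz\ >\ U(w)+\kappa e^{-aw^2/2}.
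\tag{3}
$$

Since $0<g\le1$, the function $L$ is increasing, and both $L$ and $U$ are $1$-Lipschitz.

If $v\ge0$, then $\kappa e^{-av^2/2}\ge\kappa(1-av^2/2)=\kappa-v^2/6$. Hence $u\ge-v-v^2/6-\kappa e^{-av^2/2}$, and (3) with $w=v$ gives

$$
L(u)\ \ge\ L(-v-v^2/6)-\kappa e^{-av^2/2}\ >\ U(v).
$$

If $v<0$, then $|u|+|v|=\kappa$, and (3) with $w=0$ gives

$$
L(u)\ \ge\ L(0)-|u|\ >\ U(0)+|v|\ \ge\ U(v). \qquad ∎
$$

*Proof of Theorem 1.* Put $\mu=\sigma\sqrt d$ and $B=\{z\in\mathbb R^d:\|z\|\le T\}$.

**Step 1: reduction to the ball.** Both $\mathcal N(\sigma)$ and $\mathcal Q$ have densities that are positive almost everywhere on $B$, and $\mathcal Q$ is supported on $B$. Concentration therefore gives $Q_A=1$. In turn, every consistent $F$ satisfies $F(x_0+z)=y_0$ for Lebesgue-almost every $z\in B$. Since $\mathcal P$ has a density,

$$
f^{\mathcal P}(x_0+\delta)_{y_0}\ \ge\ \Pr_{\epsilon\sim\mathcal P}[\delta+\epsilon\in B]
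\qquad\text{for every }\delta .
$$

To prove the first inequality in (1), it suffices to show that the right side exceeds $1/2$ whenever

$$
T^2-\|\delta\|^2\ \ge\ \mu^2e^{-1/(3n)}.
\tag{4}
$$

**Step 2: pairing opposite directions.** Write $\epsilon=R\theta$, where $R=\|\epsilon\|$. The direction $\theta$ is uniform on the unit sphere and independent of $R$. With $a=n/2$, the density of $R$ is proportional to $r^{n-1}e^{-a(r/\mu)^2}$. Thus $2\log(R/\mu)$ has density proportional to $e^{az-ae^z}$, and its CDF is the function $G$ of Lemma A.1.

Fix $\delta$ satisfying (4). The monic quadratic $t\mapsto\|\delta+t\theta\|^2-T^2$ has a negative constant term, so it has one root of each sign. Call the positive root $\rho(\theta)$. The negative root is then $-\rho(-\theta)$, and multiplying the roots gives the chord identity

$$
\rho(\theta)\,\rho(-\theta)=T^2-\|\delta\|^2 .
$$

Put $\ell(\theta)=2\log(\rho(\theta)/\mu)$. By (4),

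$$
\ell(\theta)+\ell(-\theta)\ \ge\ -\frac2{3n}=-\frac1{3a}.
$$

The event $\delta+\epsilon\in B$ is the event $R\le\rho(\theta)$. Since $\theta$ and $-\theta$ have the same law, Lemma A.1 gives

$$
\Pr[\delta+\epsilon\in B]=\mathbb E\,G(\ell(\theta))=\tfrac12\,\mathbb E\big[G(\ell(\theta))+G(\ell(-\theta))\big]>\tfrac12 .
$$

**Step 3: the size of the ball.** Under $\mathcal N(\sigma)$, the variable $\|\epsilon\|^2/\mu^2$ has mean $1$ and variance $2/d$. It is at most $T^2/\mu^2$ with probability $P_{\mathsf{con}}$, so Chebyshev's inequality gives

$$
T^2/\mu^2\ \ge\ 1-\sqrt{2/(dP_{\mathsf{con}})}.
$$

Also, $e^t\ge1+t$ gives $e^{-1/(3n)}\le1-1/(3n+1)$. These two bounds prove the second inequality in (1).

Finally, if $n\le30$ and $dP_{\mathsf{con}}\ge20000$, the bracket in (1) is at least

$$
\frac1{91}-\frac1{100}=\frac9{9100}>0.03^2 ,
$$

which proves (2). ∎

### A.2. Proof of Corollary 2

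The reduction in Step 1 and the estimates in Step 3 are unchanged. In Step 2, take $a=n/\eta$ and $\mu=(a/b)^{1/\eta}$. The density of $R$ is now proportional to $r^{n-1}e^{-a(r/\mu)^\eta}$, so $\eta\log(R/\mu)$ has CDF $G$.

The variable $bR^\eta$ has law $\Gamma(a,1)$, so $\mathbb ER^\eta=\mu^\eta$. Since $\eta\le2$, Jensen's inequality gives $\mu^2\le\mathbb ER^2=\sigma^2d$.

Put $\ell(\theta)=\eta\log(\rho(\theta)/\mu)$. Whenever $T^2-\|\delta\|^2\ge\sigma^2d\,e^{-1/(3n)}$, the chord identity gives

$$
\ell(\theta)+\ell(-\theta)=\eta\log\frac{T^2-\|\delta\|^2}{\mu^2}\ \ge\ -\frac{\eta}{3n}=-\frac1{3a}.
$$

Lemma A.1 applies as before. ∎

### A.3. Proof of Proposition 3

Here, and only here, we use the theorem of Chen & Rubin (1986) that the median of $\Gamma(a,1)$ exceeds $a-1/3$ for every $a>0$. With $c^2=2/(3n)$, it gives $\Pr[\chi_n^2/n\le1-c^2]<1/2$.

Let $\mu=\sigma\sqrt d$ and $\|\delta\|=c\mu$. For $\epsilon\sim\mathcal P$,

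$$
\frac{\|\delta+\epsilon\|^2}{\mu^2}=\frac{R^2}{\mu^2}+c^2+\frac{2\langle\epsilon,\delta\rangle}{\mu^2}.
$$

The first term has law $\chi_n^2/n$. By rotational invariance, the last has second moment $4c^2/d$, so it tends to $0$ in probability. The law of large numbers gives $T^2/\mu^2\to1$. Consequently,

$$
f_0^{\mathcal P}(x_0+\delta)_{y_0}=\Pr[\|\delta+\epsilon\|\le T]\ \longrightarrow\ \Pr[\chi_n^2/n\le1-c^2]<\tfrac12 .
$$

For large $d$, the smoothed classifier therefore predicts the other label at $x_0+\delta$. Since $F_0$ is itself consistent, $r_{\mathsf{DSRS}}\le c\mu=\sigma\sqrt{2d/(3n)}$. ∎
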